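# Finding the Steps in Stepwise-Solvable Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A stepwise-solvable influence diagram can be evaluated one decision at a time, provided one knows which decision to treat next. This paper asks what evaluation costs when one does not know. Cost is counted in *steps*. A step exactly evaluates the one-decision diagram obtained by giving every other decision a possibly randomized decision function. Procedures see the diagram only through steps, may toss coins, and must find an optimal policy with probability at least 2/3.

We study three classes of diagrams with $k$ decisions. In each, $k$ steps suffice if the order is supplied. Without the order, the classes separate. Stepwise-decomposable diagrams take at most $5k$ steps. Stepwise-solvable diagrams take at most $k^2$ steps, and in the worst case need $\Omega(k^2/\log k)$, even with binary decisions. If steps must use deterministic decision functions, the lower bound is $\Omega(k^2)$, for decisions with $k$ actions. Weakly stepwise-solvable diagrams, which include both other classes, need $\Omega(2^k/k^{3/2})$ steps in the worst case. Unless NP = RP, they cannot be evaluated in polynomial time even when given explicitly as polytrees.

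## 1 INTRODUCTION

Influence diagrams go back to Howard and Matheson (1984). Zhang and Poole (1992) dropped the no-forgetting assumption and asked when a diagram can still be evaluated one decision at a time. They gave two definitions.

The first, *stepwise-solvability*, is numerical. It asks for a *candidate* decision node, whose decision functions are ranked in the same way however the other decisions are made. It then asks for another candidate once the first is fixed, and so on. The second, *stepwise-decomposability*, is graphical, and it shows which node to treat next.

Later work followed the graphical line (Zhang, Qi and Poole 1994, Lauritzen and Nilsson 2001, Koller and Milch 2003). But a diagram may be stepwise-solvable because of its numbers alone. The method that Zhang and Poole describe for such a diagram starts from a candidate, and nothing says which node that is. So we ask: *does one need to be told the candidates?*

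The answer depends sharply on the definition. Besides the two above, we consider *weak* stepwise-solvability. Here a candidate needs only one decision function that is always best. Our worst-case bounds for $k$ decisions are as follows, with steps and procedures as defined in section 3.

| Class of diagrams | Steps, order supplied | Steps, order hidden |
|---|---|---|
| stepwise-decomposable | at most $k$ | at most $5k$ |
| stepwise-solvable | at most $k$ | $\Omega(k^2/\log k)$, at most $k^2$ |
| weakly stepwise-solvable | at most $k$ | $\Omega(2^k/k^{3/2})$ |

The lower bounds in the table use binary decisions and real-valued utilities. The last one says that no procedure does much better than searching the whole policy space.

The closest earlier results concern search on cubes. A stepwise-solvable function of binary decisions, without ties, induces a decomposable unique sink orientation (Schurr and Szabó 2004). Its sink can be found with $k$ vertex evaluations, and deterministic algorithms need that many (Weber and Widmer 2022). A vertex evaluation reports the directions of $k$ edges, but no values. Kaznatcheev and Vazquez Alferez (2024) prove polynomial upper bounds for several local search methods on the larger class of conditionally-smooth landscapes.

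Our $k^2$ upper bound is the standard argument from this literature. The other results appear to be new. Their main difficulty is that one exact expectation under a randomized policy depends on the values of all policies at once.

Sections 2 and 3 set up the classes and the cost model. Sections 4, 5 and 6 treat the three classes in turn, and section 7 concludes. Two proofs that rely on Gaussian noise are in the appendix.

## 2 THREE CLASSES OF INFLUENCE DIAGRAMS

An *influence diagram* is an acyclic directed graph of chance, decision and value nodes. We write $\pi(x)$ for the parents of $x$, and call $\{x\}\cup\pi(x)$ the *family* of $x$. All frames are finite. Each chance node carries a conditional probability. Each value node is a leaf and carries a real function of its parents. We number the decision nodes $1,\dots,k$.

A *row* of a decision node $d$ is a configuration of $\pi(d)$. A *decision function* for $d$ maps rows to actions, and a *policy* gives a decision function to every decision node. The value of a policy is the expectation of the sum $U$ of the value nodes.

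Fix the decision functions of all nodes other than $d$. The values of the resulting policies order the decision functions of $d$, possibly with ties. This order is a *conditional ranking*.

- The node $d$ is a *candidate* if all its conditional rankings coincide.
- It is a *weak candidate* if some decision function, called *dominant*, is top-ranked in all of them.

A diagram is *stepwise-solvable* if it has at most one decision node, or if it has a candidate whose replacement by any of its decision functions leaves a stepwise-solvable diagram. *Weak stepwise-solvability* is defined in the same way, using weak candidates. Dominant functions correspond to the optimum policies of Lauritzen and Nilsson (2001).

The *moral graph* joins every two nodes that share a family. Let $Y_d$ be the component containing $d$ after $\pi(d)$ is deleted from the moral graph. A diagram is *stepwise-decomposable* if, for every decision node $d$, the only decision nodes whose families meet $Y_d$ are $d$ and descendants of $d$.

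A diagram is *flat* if it consists of parentless decision nodes and one value node that is a child of them all. A policy is then a point $x$ in the product of the frames, and the diagram is just a real function $V(x)$.

**Remark.** Read literally, neither of Zhang and Poole's definitions implies the other. A flat diagram with $k\ge2$ is never stepwise-decomposable, but it may be stepwise-solvable. In the other direction, let a binary decision $d_2$ observe a binary decision $d_1$, with value 1 if they agree and 0 otherwise. This diagram is stepwise-decomposable. It has no candidate, since each node's ranking of its two constant functions depends on the other node. The implication from decomposability to solvability holds in the weak sense, as we shall see in section 4.

## 3 STEPS

A *profile* $p$ gives each decision node $j$ a conditional probability $p_j$ of its actions given its rows.

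To take a *step at $d$*, one chooses a profile and turns every decision node except $d$ into the corresponding chance node. For each row $s$ and action $a$ of $d$, one then receives the exact numbers
$$P_p(s)=\Pr(\pi(d)=s),\qquad Q_p(s,a)=E\big[U\cdot 1\{\pi(d)=s\}\big]\ \text{ with $d$ set to $a$.}$$
These are Bayesian net computations. A decision function $f$ for $d$ has value $\sum_s Q_p(s,f(s))$, so a step completely evaluates the one-decision diagram. A step is *pure* if the other decision nodes are given deterministic decision functions, as in Zhang and Poole (1992).

A *procedure* knows the decision nodes, their rows and their actions. It learns everything else by steps. It may be adaptive and randomized, and may do any measurable computation between steps. It *evaluates a class in $T$ steps* if, on each diagram of the class, it has probability at least 2/3 of returning an optimal policy within $T$ steps.

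The following use of the uniform profile is due to Lauritzen and Nilsson (2001).

**Proposition 1** *If $d$ is a weak candidate, one step at $d$ finds a dominant function, and this function belongs to an optimal policy. Hence $k$ steps suffice for a weakly stepwise-solvable diagram if the successive weak candidates in the definition are supplied.*

**Proof:** Let $f^*$ be dominant, and let $f$ be best against the uniform profile. Against each choice of the other decision functions, $f^*$ does at least as well as $f$. The uniform profile averages over all these choices, and on that average $f^*$ does no better than $f$. So the two always tie, and $f$ is dominant. Substituting $f$ into an optimal policy keeps it optimal. Now fix $f$ and repeat. □

## 4 EVALUATING STEPWISE-DECOMPOSABLE DIAGRAMS

In this section we show that hiding the graph of a stepwise-decomposable diagram costs only a constant factor.

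Call a row *reachable* if it has positive probability under some profile. It then has positive probability under every strictly positive profile. For each decision node, fix a reference action $a_0$. The next lemma is a form of Zhang and Poole's separation into tail and body.

**Lemma 1** *Let $d$ be a decision node of a stepwise-decomposable diagram. For each reachable row $s$ and action $a$, there is a function $A_d(s,a;p)$ such that, for all profiles $p$,*
$$Q_p(s,a)-Q_p(s,a_0)=P_p(s)\,A_d(s,a;p). \tag{1}$$
*It is affine in each $p_j$, and depends on $p_j$ only if $j$ is a proper descendant of $d$.*

**Proof:** Regard value nodes as deterministic chance nodes, and set $\pi(d)=s$ and $d=a$. Among the nodes other than $d$, let $\psi$ be the product of the conditional probabilities of those whose families meet $Y_d$, and let $\phi$ be the product for the rest.

Families are cliques of the moral graph. So $\psi$ mentions only variables in $Y_d\cup\pi(d)$, while $\phi$ mentions none in $Y_d$. Therefore $P_p(s)=\Phi\Psi$, where $\Phi$ and $\Psi$ are the sums of $\phi$ and $\psi$ over their unfixed variables.

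All descendants of $d$ lie in $Y_d$. By decomposability, they are the only decision nodes that contribute to $\psi$. Summing out the descendants in reverse topological order shows that $\Psi$ depends on neither $a$ nor $p$. It is positive because $s$ is reachable.

A value node that is not a descendant of $d$ contributes equally to $Q_p(s,a)$ and $Q_p(s,a_0)$. The remaining value nodes, with sum $U_d$, contribute
$$\Phi\sum\psi\, U_d=P_p(s)\,\Psi^{-1}\sum\psi\, U_d.$$
Let $A_d$ be the difference between the values of $\Psi^{-1}\sum\psi\, U_d$ at $a$ and at $a_0$. □

Let $N(d)$ be the set of decision nodes on which the table $A_d$ actually depends. The relation $j\in N(d)$ is acyclic by Lemma 1. Once the nodes of $N(d)$ are fixed, (1) shows that maximizing $A_d$ in each reachable row gives a dominant function. So every stepwise-decomposable diagram is weakly stepwise-solvable, and any order that places each $d$ after $N(d)$ will do.

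Depth-first search produces such an order if we can find a member of $N(d)$ in a given set $W$. We shall do this in two steps. The method combines the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) with the prime labels of Ben-Or and Tiwari (1988); compare Klivans and Spielman (2001).

Draw two profiles $p$ and $p'$, choosing each row's distribution independently and uniformly from its simplex. For $t\in[0,1]^k$, let $p(t)$ give node $j$ the conditional probability $(1-t_j)p_j+t_jp'_j$. Define the table
$$\Delta_d(t)=A_d(\cdot,\cdot\,;p(t))-A_d(\cdot,\cdot\,;p).$$
Its entries are multilinear polynomials, without constant term, in the variables $t_j$ with $j\in N(d)$.

With probability one, every such $t_j$ occurs in some entry. Indeed, the coefficient of the monomial $t_j$ is the change in $A_d$ when $p_j$ is replaced by $p'_j$. For some entry this is a nonzero polynomial in $(p,p')$. Also with probability one, every $p(t)$ is strictly positive. So by (1), once $A_d$ is known at $p$, one step yields $\Delta_d(t)$.

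Let $q_1,\dots,q_k$ be distinct primes, let $\Pi$ be their product, and put $B=2^{k+4}\Pi^2$.

**Procedure PROBE$(d,W)$:**

1. For $j\in W$, draw $r_j$ independently and uniformly from $\{1,\dots,12k^2\}$. Put $t_j=B^{-r_j}$ and $t'_j=t_j/q_j$. For $j\notin W$, put $t_j=t'_j=0$.
2. Obtain $\Delta_d(t)$. If it is zero, return "none".
3. Otherwise obtain $\Delta_d(t')$. Divide the first nonzero entry of $\Delta_d(t)$ by the same entry of $\Delta_d(t')$, and round to the nearest integer. Return some $j\in W$ such that $q_j$ divides the result.

**Lemma 2** *If $N(d)\cap W=\emptyset$, PROBE returns "none". Otherwise it returns a member of $N(d)\cap W$ with probability at least $1-1/(6k)$.*

**Proof:** The first claim is immediate. For the second, set the variables outside $W$ to zero, and consider the first entry that remains a nonzero polynomial, say $\sum_S c_S\prod_{j\in S}t_j$. Give each $S$ with $c_S\ne0$ the weight $\log_B|c_S|-\sum_{j\in S}r_j$.

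Call $j\in W$ *bad* if the greatest weight of a set containing $j$ differs by less than 1 from the greatest weight of a set omitting $j$. With the other exponents fixed, at most two values of $r_j$ make $j$ bad. So with probability at least $1-1/(6k)$, no $j$ is bad.

In that case the heaviest set $S^*$ outweighs every other set by at least 1, since the two differ at some $j$. At both $t$ and $t'$, the other terms together are at most $2^k\Pi/B=1/(16\Pi)$ times the $S^*$ term in absolute value. Hence this entry is the first nonzero entry of $\Delta_d(t)$, and the quotient is within $2/15$ of $\prod_{j\in S^*}q_j$. Finally, $S^*$ is a nonempty subset of $N(d)\cap W$. □

**Theorem 1** *Stepwise-decomposable diagrams with $k$ decision nodes can be evaluated in $5k$ steps, with no knowledge of the graph.*

**Proof:** Spend $k$ steps obtaining every $A_d$ at $p$. Then run a depth-first search. At node $d$, call PROBE with $W$ the set of unvisited nodes. If it returns $j$, visit $j$ and afterwards probe again. If it returns "none", finish $d$. Restart from an unvisited node whenever necessary.

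Until a call fails, there are at most $k-1$ calls that return a node, at two steps each, and at most $k$ calls that return "none", at one step each. By Lemma 2, no call fails with probability at least 2/3.

Suppose none fails. When $d$ is finished, every member of $N(d)$ has been visited. By acyclicity none is still on the stack, so all are finished. Apply Proposition 1 in the finishing order, using $k$ more steps. The total is at most $5k-2$. □

## 5 EVALUATING STEPWISE-SOLVABLE DIAGRAMS

The method of section 4 relies on certain numbers being independent of certain decisions. Stepwise-solvability promises only that a ranking is independent of them. This difference turns out to cost a factor of about $k$.

### 5.1 PURE STEPS

**Proposition 2** *Stepwise-solvable diagrams can be evaluated deterministically in $k^2$ pure steps.*

**Proof:** Start from any policy and sweep $k$ times through the decision nodes. At each node, take a step at the current policy. Switch to a best decision function unless the current one is already best.

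After the first sweep, the first candidate holds a top-ranked function. That function stays top-ranked, so it never changes again. From then on the procedure is working on a stepwise-solvable diagram with $k-1$ decisions and the same optimal value. Induction completes the proof. □

**Theorem 2** *Any procedure that evaluates stepwise-solvable diagrams using only pure steps needs $\Omega(k^2)$ steps, even on flat diagrams whose decisions have $k$ actions.*

The construction is a variant of the hidden-permutation functions studied by Afshani *et al* (2019).

**Proof:** Choose a uniform permutation $\sigma$ of the decisions. For all $t,j\le k$, independently choose a uniform bijection $u_{t,j}$ from the actions onto $\{1,\dots,k\}$.

The *level* of a policy $x$ is the least $t$ with $u_{t,\sigma(t)}(x_{\sigma(t)})\ne k$, or $k+1$ if there is no such $t$. Let $J_t$ be the set of decisions other than $\sigma(1),\dots,\sigma(t-1)$. Give a policy of level $t$ the value
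$$F_t(x)=k^2t+\sum_{j\in J_t}u_{t,j}(x_j).$$
A higher level always gives a strictly higher value, so the only optimal policy is the one of level $k+1$.

The diagram is stepwise-solvable. Suppose $\sigma(1),\dots,\sigma(t-1)$ are fixed at their optimal actions. Then the ranking of $\sigma(t)$ is always the one given by $u_{t,\sigma(t)}$. Fixing $\sigma(t)$ at its best action leads to the same situation for $t+1$. Fixing it at any other action leaves an additive function, for which every node is a candidate.

Now run a procedure for $T$ steps on this random diagram. Treat its output as a further step that evaluates that one policy and is repeated forever. Let $T_t$ be the index of the first step that evaluates a policy of level greater than $t$, with $T_0=1$. Put $q=\lfloor k/40\rfloor$ and $h=\lfloor k/2\rfloor$. Call $t\le h$ *short* if $T_{t-1}$ is finite and $T_t<T_{t-1}+q$. We claim that each $t$ is short with probability at most 1/10.

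Condition on the coins, on $\sigma(1),\dots,\sigma(t-1)$, and on all $u_{i,j}$ with $i<t$. This determines $T_{t-1}$, which we may assume finite, and the run up to the choice of that step. Starting with that step, continue for $q$ steps, reporting $F_t(x)$ for every policy of level at least $t$. This fictitious run is independent of $\sigma(t)$, which is uniform on $J_t$. It agrees with the true run up to and including the choice of step $T_t$.

Call $j\in J_t$ *exposed* if one of these $q$ steps is taken at $j$, or sets $j$ to $u_{t,j}^{-1}(k)$. At most $q$ nodes are exposed in the first way. Before a step is taken at $j$, each step consults at most one entry of $u_{t,j}$. The chance that one of these entries is $k$ is at most $q/k$. So at most $2q$ nodes are exposed on average.

If $t$ is short, then $\sigma(t)$ is exposed. This has probability at most $2q/|J_t|\le1/10$, which proves the claim.

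If $T<qh/2$ and the output is optimal, then $\sum_{t\le h}(T_t-T_{t-1})\le T$. So more than $h/2$ values of $t$ are short. By Markov's inequality this has probability at most 1/5. Hence on some diagram the procedure succeeds with probability less than 2/3. □

### 5.2 THE GENERAL CASE

The preceding argument fails for randomized profiles. Under the uniform profile every level has positive probability, so an exact answer carries information about all levels. Nevertheless, almost the same bound holds.

**Theorem 3** *Any procedure that evaluates stepwise-solvable diagrams needs $\Omega(k^2/\log k)$ steps, even on flat diagrams with binary decisions and real values. The bound remains true if the procedure may ask, at unit cost, for any linear functional of the table $V$.*

The proof is in the appendix. It hides the higher levels under Gaussian noise whose covariance is a large multiple of their own second-moment matrix. Since any given policy rarely reaches those levels, the noise is too small to change a ranking. Yet it is large enough to mask them from linear measurements.

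Two consequences are worth noting.

1. Theorems 1 and 3 use the same model. For individual diagrams, then, stepwise-decomposability is worth a factor of $\Omega(k/\log k)$ over stepwise-solvability.
2. The functions used in the proof are conditionally-smooth in the sense of Kaznatcheev and Vazquez Alferez (2024). So any randomized black-box method for those landscapes on $k$ bits needs $\Omega(k^2/\log k)$ function evaluations.

## 6 EVALUATING WEAKLY STEPWISE-SOLVABLE DIAGRAMS

Proposition 2 uses only the fact that the set of top-ranked functions never changes. A weak candidate lacks this property, because a dominant function may be tied with others in some contexts. Such ties are common: they arise whenever an earlier decision gives a row probability zero.

We now show that ties can conceal the order completely. As in the classical lower bound for identifying monotone Boolean functions (see Hansel 1966), we use the middle layer of the cube. Write $|x|$ for the number of ones in $x\in\{0,1\}^k$.

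**Lemma 3** *Let $L>0$ and let $h$ be an integer. Consider a diagram with binary parentless decisions, in which policy $x$ has value $V(x)$. Suppose that*

1. *$V(x)=-L$ when $|x|<h$;*
2. *$V(x)=0$ when $|x|>h$;*
3. *$-L\le V(x)\le0$ when $|x|=h$, except possibly at one point $x^*$, where $V(x^*)>0$.*

*Then the diagram is weakly stepwise-solvable.*

**Proof:** It suffices to find a weak candidate in every face of positive dimension. Changing a coordinate from 0 to 1 can lower $V$ only if one starts at $x^*$.

If the face contains no exceptional point, action 1 is therefore dominant for every free coordinate. If it contains $x^*$ and some free coordinate $j$ has $x_j^*=1$, action 1 is dominant for $j$. In the remaining case, $x^*$ is the bottom point of the face. Then $V$ is positive there and zero on the rest of the face, so action 0 is dominant for every free coordinate. □

**Theorem 4** *Any procedure that evaluates weakly stepwise-solvable diagrams needs $\Omega(2^k/k^{3/2})$ steps, even on flat diagrams with binary decisions and real values.*

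This theorem is also proved in the appendix. The difficulty persists when all the tables can be read.

**Theorem 5** *Unless NP = RP, no polynomial-time algorithm finds an optimal policy, or the optimal expected value, for all explicitly given weakly stepwise-solvable diagrams. This holds for polytrees with rational tables, binary parentless decisions and one value node, on which every step takes polynomial time.*

**Proof:** Valiant and Vazirani (1986) showed that NP = RP if some polynomial-time algorithm decides satisfiability correctly for all CNF formulas with at most one satisfying assignment.

Take such a formula, with $n\ge1$ variables. Add the clause $z\vee\neg z$ for each variable $z$, and let $M$ be the resulting number of clauses. Introduce a binary decision $d_i$ for each of the $2n$ literals. A clause is *met* if the decision for one of its literals is 1. The policies with exactly $n$ ones that meet every clause correspond exactly to the satisfying assignments.

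Build a chain of chance nodes $c_0\to c_1\to\dots\to c_{2n}$, with arcs $d_i\to c_i$. The node $c_0$ picks a clause uniformly, as in Park and Darwiche (2004). Each $c_i$ records that clause, the number of ones among $d_1,\dots,d_i$, and whether those decisions meet the clause.

The value node is a child of $c_{2n}$. It pays $-M$ if the count is below $n$, and 0 if the count is above $n$. If the count is $n$, it pays $1/2$ when the clause is met and $1/2-M$ otherwise. The diagram is a polytree of polynomial size, and a step requires only propagation along the chain.

A policy with $n$ ones has value $1/2$ minus the number of unmet clauses. So Lemma 3 applies with $h=n$ and $L=M$. The optimal value is $1/2$ if the formula is satisfiable and 0 otherwise. It can also be computed in polynomial time from an optimal policy. □

Hardness on polytrees is known for general diagrams (Mauá, de Campos and Zaffalon 2012). Several questions about iterated weak dominance are also NP-hard (Conitzer and Sandholm 2005). In Theorem 5, however, the diagram is promised to be solvable one decision at a time. By Proposition 1 it would be evaluated in polynomial time if the order were supplied.

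## 7 CONCLUSIONS

We have measured the cost of not knowing which decision to treat next. It is a constant factor for stepwise-decomposable diagrams. It is a factor of $k$, up to a logarithm, for stepwise-solvable diagrams. It is exponential for weakly stepwise-solvable diagrams.

Requiring a candidate's whole ranking to be invariant can look excessive, since evaluation uses only the best decision function. Our results show that the requirement does real work. It makes the order unnecessary, whereas the mere existence of dominant functions does not.

We do not know whether the logarithm in Theorem 3 can be removed.

## Appendix: Proofs of Theorems 3 and 4

Regard the table $V$ of a flat diagram as a vector, and call a number $b\cdot V$ a *measurement*. With binary decisions, a step consists of two measurements. So it suffices to bound the number of measurements. We run procedures on random tables, cutting them off when their budget is spent. Throughout, $k$ is sufficiently large.

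The next two lemmas are standard tools of adaptive sensing; compare Arias-Castro, Candès and Davenport (2013) and Price and Woodruff (2013).

**Lemma 4** *Let $Z$ be a centered Gaussian vector with invertible covariance $\Sigma$. Let $b_1,b_2,\dots$ satisfy $b_i^{\mathsf T}\Sigma b_j=\delta_{ij}$, each being chosen from the earlier numbers $b_j\cdot Z$ and from outside randomness independent of $Z$. Then the numbers $b_i\cdot Z$ are independent standard normals, independent of the outside randomness.*

*If $\Sigma=\mathrm{Id}$, then given these numbers and that randomness, $Z$ has law $\mathcal N(PZ,\mathrm{Id}-P)$, where $P$ projects onto the span of the $b_i$.*

**Proof:** A linear change of variables reduces to $\Sigma=\mathrm{Id}$. Inductively, given the past, the component of $Z$ orthogonal to the earlier $b_j$ is a standard Gaussian on that subspace. The next $b_i$ is then a fixed unit vector in that subspace. So $b_i\cdot Z$ is standard normal and independent of the component that remains. □

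Consider a procedure that measures $F+Z$, where $Z$ is independent of $F$, and whose budget is at most the dimension. By Gram–Schmidt we may assume that its vectors are $\Sigma$-orthonormal. A redundant or unused measurement is replaced by a new one, which loses no information. The answers then have the form $b_i\cdot F+\xi_i$, with independent standard normal $\xi_i$.

**Lemma 5** *Consider a null run of a procedure, with answers $b_i\cdot F+\xi_i$, and a true run, with answers $b_i\cdot(F+H)+\xi_i$. Suppose $F$ and $H$ are determined by hidden data independent of the coins and the $\xi_i$. For any $\varepsilon>0$, the two joint laws of the hidden data, coins and answers have total variation distance at most*
$$\varepsilon+\Pr\nolimits_{\rm null}\Big(\sum_i(b_i\cdot H)^2>\varepsilon^2\Big).$$

**Proof:** Fix the hidden data and the coins. Define a middle run, which adds $b_i\cdot H$ only while $\sum_{j\le i}(b_j\cdot H)^2\le\varepsilon^2$. By the chain rule, the relative entropy between the null and middle runs is at most $\varepsilon^2/2$. By Pinsker's inequality, their distance is at most $\varepsilon/2$.

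With the same $\xi_i$, the middle and true runs coincide unless the sum exceeds $\varepsilon^2$. The probability of this event in the middle run is at most its null probability plus $\varepsilon/2$. Add the two bounds and average. □

**Proof of Theorem 4:** Let $h=\lfloor k/2\rfloor$ and $N=\binom kh=\Theta(2^k/\sqrt k)$. Put $V=-2$ below layer $h$ and $V=0$ above it. On the layer, put
$$V(x)=-1+Z(x)+2\cdot1\{x=x^*\},$$
where $x^*$ is uniform and the $Z(x)$ are independent $\mathcal N(0,1/(2k))$ variables.

With probability at least $1-2Ne^{-k}=1-o(1)$, every $|Z(x)|$ is less than 1. Then Lemma 3 applies, and $x^*$ is the only optimal policy.

The values off the layer are known, so we may assume that only the layer is measured. Apply Lemma 5 with $F=-1$ and $H=2\cdot1\{x=x^*\}$. In the null run, the $b_i$ and the output are independent of $x^*$, and $\|b_i\|^2=2k$. With $D$ measurements, therefore,
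$$E\sum_i(b_i\cdot H)^2=8kD/N.$$
Take $\varepsilon=1/4$ and $D\le N/(512k)$. By Markov's inequality the distance is at most 1/2. So the true run returns $x^*$ with probability at most $1/2+1/N$. A correct procedure would do so with probability at least $2/3-o(1)$. Hence $\Omega(N/k)$ measurements are needed. □

We turn to Theorem 3. Put
$$m=\lceil1024\ln k\rceil,\qquad r=\lfloor k/(2m)\rfloor,\qquad \delta=e^{-512}/512,\qquad D=\lfloor\delta k\rfloor.$$
The constants are not optimized. The following lemma says that $D$ measurements of a Gaussian vector leave the signs of $m$ random coordinates unpredictable.

**Lemma 6** *Let $k/2\le|J|\le k$, and let $g$ be a standard Gaussian vector in $\mathbb R^J$. Let $\mathcal F$ be generated by $D$ adaptive orthonormal measurements of $g$ and by the outside randomness used to choose them. Let $G$ be an independent uniform $m$-subset of $J$. There is an event $\mathcal E$, determined by $\mathcal F$, $g$ and $G$, such that $\Pr(\mathcal E)\ge1-4k^{-32}$ and, for all $y\in\{\pm1\}^G$,*
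$$\Pr(\mathcal E\text{ and }\operatorname{sign}g_G=y\mid\mathcal F,G)\le k^{-32}.$$

**Proof:** Let $\mu=E[g\mid\mathcal F]$. By Lemma 4, $\|\mu\|^2$ is chi-squared with $D$ degrees of freedom. Given $\mathcal F$, the vector $g-\mu$ is centered Gaussian with covariance at most $\mathrm{Id}$. Let $\mathcal E$ be the event that
$$\sum_{j\in G}|g_j|\ge m/2\quad\text{and}\quad\sum_{j\in G}|\mu_j|\le m/4.$$
If $\mathcal E$ holds and $\operatorname{sign}g_G=y$, then $y\cdot(g-\mu)_G\ge m/4$. The left side has conditional variance at most $m$, so this has conditional probability at most $e^{-m/32}\le k^{-32}$.

It remains to bound the probability that $\mathcal E$ fails. The first sum is a $\sqrt m$-Lipschitz function of $g_G$, with mean $m\sqrt{2/\pi}>3m/4$. By Gaussian concentration, it is below $m/2$ with probability at most $e^{-m/32}$.

For the second sum, call $j$ *heavy* if $|\mu_j|>1/8$. We exclude three events.

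1. The event $\|\mu\|^2>4D$ has probability at most $2^{D/2}e^{-D}\le e^{-D/2}$. Outside it, at most $256D\le512\delta|J|$ coordinates are heavy.
2. Given that bound, $G$ contains at least $m/256$ heavy coordinates with probability at most $2^m(512\delta)^{m/256}\le e^{-m}$.
3. Jensen's inequality gives $E\,e^{\|\mu_G\|^2/4}\le E\,e^{\|g_G\|^2/4}=2^{m/2}$. So $\|\mu_G\|^2>4m$ has probability at most $e^{-m/2}$.

Outside these events, the Cauchy–Schwarz inequality gives
$$\sum_{j\in G}|\mu_j|\le m/8+\sqrt{m/256}\,\sqrt{4m}=m/4.$$
Each of the four failure probabilities is at most $k^{-32}$. □

**Proof of Theorem 3:**

*The construction.* For $0\le t\le r$ and each set $J$ of $k-(r-t)m$ decisions, we define a random function $V_{J,t}$ on $\{\pm1\}^J$ and a *target* point. Note that $|J|\ge k/2$.

For $t=0$, choose the target $z$ uniformly and put $V_{J,0}(x)=k+z\cdot x$.

For $t\ge1$, choose a uniform $m$-subset $G$ of $J$, and then a copy $V'$ of $V_{J\setminus G,t-1}$. Independently choose a standard Gaussian $g\in\mathbb R^J$. Put
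$$F(x)=2k^2+g\cdot x,\qquad H(x)=k^6\cdot1\{x_G=\operatorname{sign}g_G\}\cdot V'(x_{J\setminus G}).$$
Let $\Gamma=E[HH^{\mathsf T}]$, the expectation being over $g$, $G$ and $V'$. Let $Z$ be a centered Gaussian function, independent of these three, with covariance
$$\Sigma=\beta\,\Gamma+k^{-8}\,\mathrm{Id},\qquad \beta=2^mk^{-24}/9.$$
Define $V_{J,t}=F+Z+H$. Its target is $\operatorname{sign}g_G$ on $G$, and the target of $V'$ elsewhere.

*The noise is small.* We show by induction that $E\,V_{J,t}(x)^2\le9k^4$ for every $x$. This is clear for $t=0$. For $t\ge1$, the indicator in $H$ is 1 with probability $2^{-m}$, whatever $G$ and $V'$ are. Hence
$$E\,H(x)^2\le9k^{16}2^{-m}\le1,\qquad \operatorname{Var}Z(x)\le2k^{-8}. \tag{2}$$
So the $L^2$ norm of $V_{J,t}(x)$ is at most $2k^2+\sqrt k+2\le3k^2$, as required.

Now take $t=r$, so that $J$ contains all $k$ decisions. Call the outcome *good* if, at all $r$ levels of the recursion,
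$$k^{-3}\le|g_j|\le k\ \text{ for all }j,\qquad |Z(x)|\le k^{-3}/2\ \text{ for all }x.$$
By (2) and a union bound, this fails with probability at most
$$r\big(k^{-2}+2ke^{-k^2/2}+2^{k+1}e^{-k^2/16}\big)=o(1).$$

*Good outcomes are stepwise-solvable.* Call a function *steep* if it is nonnegative and every face of positive dimension has a free coordinate whose change in one fixed direction raises the function by at least $k^{-3}$ throughout the face. A steep function is stepwise-solvable. Following these directions from face to face leads to its unique maximizer.

We claim that, on a good outcome, every function in the recursion is steep and is maximized at its target. This is clear for $t=0$.

For $t\ge1$, the function $F+Z$ lies in $[0,4k^2]$. Changing any $x_j$ to $\operatorname{sign}g_j$ raises it by at least $k^{-3}$. Also $H\ge0$ by induction. There are three kinds of face.

1. Some $j\in G$ is free. Changing $x_j$ to $\operatorname{sign}g_j$ cannot lower $H$, so $j$ serves.
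2. The coordinates in $G$ are fixed and $x_G\ne\operatorname{sign}g_G$. Then $H=0$, and any free coordinate serves.
3. The coordinates in $G$ are fixed and $x_G=\operatorname{sign}g_G$. Any coordinate and direction that serve for $V'$ raise $V_{J,t}$ by at least $k^3-4k^2\ge k^{-3}$.

Cases 1 and 3 also show that the maximizer is the target. This proves the claim.

*Each level costs $D$ measurements.* Let $\rho_t$ be the supremum, over $J$ and over procedures making at most $tD$ measurements of $V_{J,t}$, of the probability of returning the target. Here we do not condition on a good outcome. Clearly $\rho_0\le2^{-k/2}$. We show that
$$\rho_t\le\rho_{t-1}+2k^{-2}. \tag{3}$$

Since $tD\le k^2\le2^{|J|}$, we may take the measurements to be $\Sigma$-orthonormal. The answers are then $b_i\cdot(F+H)+\xi_i$. Consider the null run of the first $D$ measurements, in which $H$ is omitted.

In that run, each answer is a known constant plus a linear functional of $g$ plus $\xi_i$. Orthonormalize these functionals of $g$, padding their number to $D$. Let $\mathcal F$ be generated by their values, the coins and $\xi_1,\dots,\xi_D$. Then $b_1,\dots,b_D$ are $\mathcal F$-measurable, and $(G,V')$ is independent of $(\mathcal F,g)$. So Lemma 6 applies.

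Write $H_y$ for $H$ with $y$ in place of $\operatorname{sign}g_G$. Unconditionally the signs are uniform, so
$$\Gamma=2^{-m}E_{G,V'}\sum_yH_yH_y^{\mathsf T}.$$
Also $\beta\,b_i^{\mathsf T}\Gamma b_i\le b_i^{\mathsf T}\Sigma b_i=1$. Therefore, for $i\le D$,
$$E\big[1_{\mathcal E}\,(b_i\cdot H)^2\mid\mathcal F\big]\le k^{-32}E_{G,V'}\sum_y(b_i\cdot H_y)^2=k^{-32}\,2^m\,b_i^{\mathsf T}\Gamma b_i\le9k^{-8}.$$
Sum over $i\le D\le k$ and apply Markov's inequality. This gives
$$\Pr\nolimits_{\rm null}\Big(\sum_{i\le D}(b_i\cdot H)^2>k^{-4}\Big)\le4k^{-32}+9k^{-3}.$$

By Lemma 5 with $\varepsilon=k^{-2}$, omitting $H$ from the first $D$ answers changes their joint law with the coins and hidden data by at most $2k^{-2}$. Give all later answers by the true rule $b_i\cdot(F+H)+\xi_i$. The probability of returning the target then changes by at most $2k^{-2}$.

This modified run can be simulated by someone who knows $g$ and $G$, draws the $\xi_i$, and can measure $V'$. The first $D$ answers need no measurement. Each later answer needs one, because $b_i\cdot H$ is a linear functional of $V'$. Returning the target of $V_{J,t}$ includes returning the target of $V'$. So the modified run succeeds with probability at most $\rho_{t-1}$, which proves (3).

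It follows that $\rho_r\le2^{-k/2}+2/k=o(1)$. A correct procedure using at most $rD$ measurements would return the target with probability at least $2/3-o(1)$, since good outcomes are stepwise-solvable. Hence more than $rD=\Omega(k^2/\log k)$ measurements are needed, and more than half that many steps. □
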